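\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand*{\FN}{\mathit{FN}}
\newcommand*{\cat}{{}^\frown}
\newcommand*{\bp}{\mathbf{p}}
\newcommand*{\bq}{\mathbf{q}}
\newcommand*{\bw}{\mathbf{w}}
\newcommand*{\bx}{\mathbf{x}}
\newcommand*{\by}{\mathbf{y}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}

\title{Repeating an Equilibrium beyond the Finite Horizon:\\ A Proof by a Single Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a proposition of Sakahara and Sato on games repeated a finite or huge number of times in Alternative Set Theory.
The proposition says that repeating a subgame perfect equilibrium of a finite game with perfect information is again subgame perfect, provided that preferences are weakly separable, hugely transitive and dynamically consistent.
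The four cases of the original proof are replaced by one chain of truncated histories.
Weak separability and dynamic consistency are taken as the original proof applies them: the former to all terminal histories, and both in every period.
The printed definitions cover fewer histories, and examples show that the proposition is false if they are read literally.
\end{abstract}

\section{Introduction}

In Selten's chain store game \cite{chainstore} and Rosenthal's centipede game \cite{centipede}, backward induction prescribes the same behaviour however long the game lasts.
Rubinstein \cite{br} discusses these games as instances of the finite horizon paradox.
Sakahara and Sato \cite{SS} approach the paradox through Vop\v{e}nka's Alternative Set Theory (AST) \cite{ast}.
They regard both games as repetitions of a small constituent game, some of whose outcomes may stop the play, and they allow the number of repetitions to be huge.

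The central general result of that framework is Proposition 12 of \cite{SS}.
It states that the repetition of a subgame perfect equilibrium remains subgame perfect under three conditions on preferences: weak separability, huge transitivity and dynamic consistency.
The results of \cite{SS} on the simple sum and overtaking criteria both invoke it.
Its proof, the only one known to the present author, has four cases.
They depend on whether the play can stop early, whether equilibrium play stops it in the current period, and whether equilibrium play stops it in a fresh period.

The present paper shows that none of these distinctions is needed.
Cutting the last period off a deviation never hurts the deviator, and adding a period of equilibrium play leaves her indifferent.
So the deviation can be cut back to the current period, corrected there, and extended along the equilibrium path.
These steps form one chain, to which huge transitivity is applied once.

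The idea of shortening a deviation comes from the last case of the proof in \cite{SS}, where equilibrium play is assumed to stop the game.
What is added here is that this assumption can be dropped once the equilibrium path is truncated as well.
The other three cases then disappear, and with them every substitution in the interior of a history.
The argument is also an ordinal counterpart of a verification method of Dubins and Savage \cite{DS} (see also Sudderth \cite{Sudderth}), in which a value cannot rise under any strategy and stays constant under the proposed one.
For a finite horizon the customary tool would be the one deviation property (Lemma 98.2 of Osborne and Rubinstein \cite{OR}).
Neither that lemma nor any result of \cite{SS} is used below.

One point about the statement must be made at the outset.
The printed definitions of weak separability and dynamic consistency in \cite{SS} cover fewer histories than the proof there applies them to, and with the printed ranges the proposition is false (Examples \ref{centipede} and \ref{first}).
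Proposition \ref{main} therefore takes both conditions in every period, and weak separability for all terminal histories, as the original proof does.
It needs weak separability only in the last component of a history, and it places no restriction on the horizon or on which outcomes stop the play.

\section{A System of Numbers}

Very little of AST \cite{ast} is required.
The class $N$ of natural numbers has a proper initial segment $\FN$ of \textit{finite} natural numbers, and the members of $N\setminus\FN$ are called \textit{huge}.
Sets obey the usual laws of finite sets.
In particular, induction over $N$ is valid for set formulas, and a sequence of length $\kappa\in N$ defined by a set formula with set parameters is a set.
All sequences below, including histories and chains, are sets.

A preference relation, on the other hand, is a class that need not be definable by a set formula.
Induction over $N$ is then unavailable for it, so that transitivity need not extend to chains of huge length.
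For instance, if $\tau$ is huge, a player who ignores infinitesimal differences is indifferent between the payoffs $k/\tau$ and $(k+1)/\tau$ for every $k<\tau$, but not between $0$ and $1$.

\section{Extensive Games with Perfect Information}

Let us fix a finite extensive game with perfect information $\Gamma=\langle I,H,P,(\succsim_i)\rangle$ in the sense of \cite{OR}.
Here $I$ is the class of players, and $H$ is a finite set of finite sequences of actions, called \textit{histories}, which contains $\emptyset$ and is closed under initial segments.
The maximal histories are \textit{terminal} and form the set $Z$.
The player $P(h)$ moves at $h\in H\setminus Z$, and $\succsim_i$ is the preference relation of player $i$ on $Z$.
Throughout, preference relations are reflexive and transitive, but they need not be complete.

A \textit{strategy} $s_i$ chooses an available action at every history at which $i$ moves.
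For a profile $s$ and a history $h$, let $O(s;h)\in Z$ be the terminal history that begins with $h$ and follows $s$ afterwards.

\begin{defn}[Definition 97.2 of \cite{OR}]
A profile $s^*$ is a \textit{subgame perfect equilibrium} of $\Gamma$ if
\begin{equation}\label{stage}
O\bigl((s^*_{-i},s_i);h\bigr)\ \precsim_i\ O(s^*;h)
\end{equation}
for every $h\in H\setminus Z$, for $i=P(h)$, and for every strategy $s_i$.
\end{defn}

Relation \eqref{stage} then also holds when $i\ne P(h)$.
Indeed, the two plays agree until $i$ first moves.
If she never moves they are equal, and otherwise the definition applies at the history where she does.

From now on $s^*$ is a subgame perfect equilibrium of $\Gamma$, and $z=O(s^*;\emptyset)$ denotes its outcome.

\section{Generalised Repeated Games}

Let $\tau\geq 1$ be a finite or huge natural number, and let $C\subseteq Z$ be any set of terminal histories, which are called \textit{connected}.
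The set of sequences of $k$ members of $C$ is written $C^k$, so that $C^0$ consists of the empty sequence.
The symbol $\cat$ denotes concatenation.

\begin{defn}[after Definitions 6, 9 and 10 of \cite{SS}]
In the \textit{$\tau$-repeated game} $\mathbf{\Gamma}^\tau$, the game $\Gamma$ is played in periods $1,2,\ldots$, until a period ends outside $C$ or period $\tau$ is completed.
\begin{itemize}
\item A \textit{position} in period $t\leq\tau$ is a sequence $(h_1,\ldots,h_{t-1},h)$ with $h_1,\ldots,h_{t-1}\in C$ and $h\in H\setminus Z$.
The player $P(h)$ moves there.
The start of a period is the case $h=\emptyset$.
\item A \textit{whole history} is a sequence $\bp\cat(a)$ with $\bp\in C^k$, $0\leq k<\tau$ and $a\in Z$.
It records one or more completed periods, whether or not the play stops after them.
\item Each player of $\Gamma$ is either a \textit{core} player, who takes part in all periods, or an \textit{outside} player, who is replaced by a new copy in each period.
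For a copy $i$, the symbols $\succsim_i$ and $s^*_i$ refer to the player being copied.
\item Each player $i$ has a preference relation $\succsim_i^\tau$ on whole histories.
\end{itemize}
\end{defn}

A strategy in $\mathbf{\Gamma}^\tau$ chooses an available action at every position at which its owner moves.
The \textit{outcome} of a profile from a position is the whole history at which the resulting play stops.\footnote{Outcomes exist by induction when the strategies are sets, as those in $s^{*\tau}$ are.
If strategies that are proper classes are admitted, the notion of equilibrium presupposes that they have outcomes.
The proof uses nothing else about a deviation.}
A profile is \textit{subgame perfect} if, at every position, the mover weakly prefers its outcome to the outcome of each of her unilateral deviations.
The profile $s^{*\tau}$ plays $s^*$ in every period, whatever happened in the earlier ones.

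\begin{defn}[after Definitions 7 and 11 and Proposition 12 of \cite{SS}]\label{conditions}
The three conditions on $\succsim_i^\tau$ are as follows.
\begin{itemize}
\item[(S)] \textit{Weak separability in the last component.}
If $a,b\in Z$ and $a\precsim_i b$, then $\bp\cat(a)\precsim_i^\tau\bp\cat(b)$ for all $\bp\in C^k$ with $0\leq k<\tau$.
\item[(D)] \textit{Dynamic consistency.}
$\bp\cat(z)\sim_i^\tau\bp$ for all $\bp\in C^k$ with $1\leq k<\tau$.
\item[(T)] \textit{Huge transitivity.}
If $(\bw_k)_{k=1}^\kappa$ is a \textit{chain}, that is, $\bw_k\precsim_i^\tau\bw_{k+1}$ whenever $1\leq k<\kappa$, then $\bw_1\precsim_i^\tau\bw_\kappa$.
(For finite $\kappa$ this is just transitivity.)
\end{itemize}
\end{defn}

Both (S) and (D) appear with these ranges in the last case of the proof of Proposition 12 of \cite{SS}.
Its first display and its closing step change the last component of a whole history of arbitrary length to an unconnected terminal history, as in (S).
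The sentence after that display appends $z$ to a whole history of arbitrary length, as in (D).

\begin{prop}[Proposition 12 of \cite{SS}, with the conditions of Definition \ref{conditions}]\label{main}
Let $s^*$ be a subgame perfect equilibrium of $\Gamma$, and let every $\succsim_i^\tau$ satisfy \textup{(S)}, \textup{(D)} and \textup{(T)}.
Then $s^{*\tau}$ is a subgame perfect equilibrium of $\mathbf{\Gamma}^\tau$.
\end{prop}

\begin{proof}
Fix a position in period $t$, with mover $i$.
From this position, let $\bx=(x_1,\ldots,x_m)$ be the outcome of any deviation by $i$ from $s^{*\tau}$, and let $\by=(y_1,\ldots,y_n)$ be the outcome of $s^{*\tau}$.
Write $\bx_k$ and $\by_k$ for their truncations to the first $k$ periods.
Then $m,n\geq t$, $\bx_{t-1}=\by_{t-1}$, and $y_k=z$ for $t<k\leq n$.

Once the earlier periods are fixed, the deviating play in any one period is that of some strategy in $\Gamma$ against $s^*_{-i}$.
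Hence \eqref{stage} gives $x_t\precsim_i y_t$, and $x_k\precsim_i z$ for $t<k\leq m$.
By (S) and (D),
\[
\bx_k\ \precsim_i^\tau\ \bx_{k-1}\cat(z)\ \sim_i^\tau\ \bx_{k-1}\qquad(t<k\leq m).
\]
Together with (S) in period $t$ and (D) along $\by$, this yields
\begin{equation}\label{chain}
\bx=\bx_m\ \precsim_i^\tau\ \cdots\ \precsim_i^\tau\ \bx_t
\ \precsim_i^\tau\ \by_t\ \sim_i^\tau\ \cdots\ \sim_i^\tau\ \by_n=\by.
\end{equation}
This chain is a set, being defined from $\bx$, $\by$ and $t$ by a set formula.
So $\bx\precsim_i^\tau\by$ by (T).
\end{proof}

The chain \eqref{chain} simply walks through the tree of whole histories, back along the deviation and forward along the equilibrium path.
When and why the two plays stop affects only the lengths of its two halves, either of which may be zero.
This is why no cases arise.

When $C=Z$, as in the chain store game, the original proof makes no use of dynamic consistency and compares only whole histories of length $\tau$.
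Nothing is lost in this respect either, since Proposition \ref{main} gives the same refinement.

\begin{prop}\label{full}
Let $C=Z$ and let $s^*$ be a subgame perfect equilibrium of $\Gamma$.
Suppose that every $\succsim_i^\tau$ satisfies \textup{(T)} and
\begin{equation}\label{sep}
\bp\cat(a)\cat\bq\ \precsim_i^\tau\ \bp\cat(b)\cat\bq
\end{equation}
whenever $a,b\in C$, $a\precsim_i b$, $\bp\in C^k$, $\bq\in C^{\tau-k-1}$ and $0\leq k<\tau$.
Then $s^{*\tau}$ is a subgame perfect equilibrium of $\mathbf{\Gamma}^\tau$.
\end{prop}

\begin{proof}
Define new preferences by padding whole histories to length $\tau$ with copies of $z$ and comparing the results by $\succsim_i^\tau$.
They satisfy (S) by \eqref{sep}, (D) by reflexivity, and (T) because padding takes chains to chains.
They agree with the old preferences on outcomes, all of which have length $\tau$.
Proposition \ref{main} gives the claim.
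\end{proof}

Let us finally see why the printed ranges in \cite{SS} cannot be kept.
Definition 7 there asks for \eqref{sep} only with $a,b\in C$ and $k\geq 1$, and Proposition 12 there states (D) only for $k=1$.
In the examples, preferences compare set-definable integer payoffs exactly, so that (T) holds by induction.
The horizon $\tau\geq 3$ may be finite or huge.

\begin{ex}[Centipede Games]\label{centipede}
Take the constituent game used in \cite{SS}.
Player 1 quits (D) or continues (R), and after R player 2 quits (d) or continues (r).
The payoffs are
\[
U(\mathrm{D})=(0,0),\qquad U(\mathrm{Rd})=(-1,3),\qquad U(\mathrm{Rr})=(2,2),
\]
and $C=\{\mathrm{Rr}\}$.
Thus $s^*=(\mathrm{D},\mathrm{d})$ and $z=\mathrm{D}$.
The total payoffs $V_i(\bw)=\sum_k U_i(w_k)$ satisfy (S) and (D), so always quitting is subgame perfect by Proposition \ref{main}.

Now add $2$ to $V_i$ on every whole history of length at least $3$.
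This is the bonus that motivates dynamic consistency in \cite{SS}, paid one period later.
Conditions (S) and \eqref{sep} still hold, and so does (D) for $k=1$.
But at the position $(\mathrm{Rr},\mathrm{R})$, player 2 receives $5$ from d and $6$ from r.
Hence (D) cannot be confined to $k=1$.

Next use the payoffs $-V_i$ instead, leaving $\Gamma$ unchanged.
Condition (D) holds in full, and \eqref{sep} is trivial because $C$ is a singleton.
But at the position $(\mathrm{R})$, player 2 receives $-3$ from d and $-2$ from r.
Hence weak separability cannot be confined to connected histories.
\end{ex}

\begin{ex}[A Single Decision Maker]\label{first}
One player chooses $a$ or $b$, with $U(a)=0$ and $U(b)=-1$, and both choices are connected.
Give a whole history $\bw$ the payoff $-U(w_1)+\sum_{k\geq 2}U(w_k)$.
Then (D) holds, and \eqref{sep} holds for $k\geq 1$, yet it pays to choose $b$ in the first period.
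Hence weak separability must cover the first period, even when $C=Z$.
\end{ex}

\section{Concluding Remarks}

Under (S), (D) and (T), the repetition of a subgame perfect equilibrium is subgame perfect because a single chain leads from any deviation to the equilibrium outcome.
Each condition has one task in it.
Weak separability corrects the last period, dynamic consistency removes or adds a period of equilibrium play, and huge transitivity joins the two ends.

The chain also shows where less would do.
If $s^*$ leads out of $C$ from every nonterminal history, then $n=t$ in \eqref{chain}, and only the half $\bp\cat(z)\precsim_i^\tau\bp$ of (D) is used.
The centipede game is of this kind, which accounts for the relaxation observed for $\tau=2$ in Example 2 of \cite{SS}.

\end{document}
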